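# Sharp over-relaxation thresholds for Halpern-type common solution iterations with nonspreading-type mappings and power weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a mapping in a real Hilbert space such that
$$\|Sx-Sy\|^2\le\|x-y\|^2+2\kappa\langle x-Sx,y-Sy\rangle$$
for some $\kappa>0$. Nonspreading mappings correspond to $\kappa=1$. Takahashi, Wong and Yao showed that the iteration
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nV)SJ_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n\}$$
converges strongly to a common solution of a fixed point problem and two monotone inclusions, if one exists and $\beta_n$ stays in a compact subset of $(0,1)$. We determine how far below zero $\beta_n$ may go when $\beta_n\to0$ and $\alpha_n\sim an^{-p}$, $0<p\le1$.

Under their conditions on $\lambda_n$ and $r_n$, convergence persists if $\beta_n\ge-o(\alpha_n^{3/4})$, and the exponent $3/4$ is best possible. For constant $\lambda_n$ and $r_n$ the critical exponent is $1/2$. In that case we find the exact critical constant for $p<1$, and for all $p$ when the monotone inclusions are absent. For example, for a single nonspreading mapping of the whole space, a constant anchor and $\alpha_n\sim1/n$, the threshold is $\beta_n\sim-3\sqrt\pi/(8\sqrt n)$. The divergent examples lie in $L^2(\mathbb R)$ and start at a sufficiently large index.

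**MSC:** 47H05; 47H09; 47J25

**Keywords:** generalized hybrid mapping; nonspreading mapping; resolvent; Halpern iteration; over-relaxation; sharp threshold

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Following Kocourek, Takahashi and Yao [1], we say that $S:C\to H$ is *$(\alpha,\beta)$-generalized hybrid* if
$$\alpha\|Sx-Sy\|^2+(1-\alpha)\|x-Sy\|^2\le\beta\|Sx-y\|^2+(1-\beta)\|x-y\|^2,\quad\forall x,y\in C.$$
For $(\alpha,\beta)=(1+\kappa,\kappa)$ this reads
$$\|Sx-Sy\|^2\le\|x-y\|^2+2\kappa\langle x-Sx,y-Sy\rangle,\quad\forall x,y\in C,\tag{1.1}$$
which defines the $(1-\kappa)$-hybrid mappings of [2]. The values $\kappa=0$, $1$ and $\frac12$ give the nonexpansive, nonspreading [3] and hybrid [4] mappings. More generally, if $\alpha>|1-\beta|$, then adding the generalized hybrid inequalities for $(x,y)$ and $(y,x)$ gives (1.1) with $\kappa=(\alpha+\beta-1)/(1+\alpha-\beta)>0$.

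Halpern's iteration [5] converges strongly for nonexpansive mappings under the conditions of Wittmann [6]. Kurokawa and Takahashi [7] asked about nonspreading mappings. Takahashi, Wong and Yao [8] answered by inserting an averaging step, in the following more general setting.

- **(D1)** $A:C\to H$ is $\alpha$-inverse strongly monotone, $\alpha>0$. The operators $B$ and $W$ are maximal monotone with domains in $C$, and $J_\lambda=(I+\lambda B)^{-1}$, $T_r=(I+rW)^{-1}$.
- **(D2)** $V:H\to H$ is Lipschitzian and $\overline\gamma$-strongly monotone, $g:H\to H$ is $k$-Lipschitzian with $0\le k<1$, and $\gamma>0$ satisfies $\eta:=\overline\gamma-\gamma k>0$.
- **(D3)** $\inf r_n>0$ and $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$.
- **(D4)** $\Omega:=F(S)\cap(A+B)^{-1}0\cap W^{-1}0\ne\emptyset$, where $F(S)$ is the fixed point set of $S$.

There is then a unique $z_0\in\Omega$ with $\langle(V-\gamma g)z_0,q-z_0\rangle\ge0$ for all $q\in\Omega$; see [8, Lemma 9]. Put $R_n=J_{\lambda_n}(I-\lambda_nA)T_{r_n}$ and consider
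$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nV)SR_nx_n\}.\tag{1.2}$$

**Theorem 1** ([8, Theorem 10]) *Assume that $S:C\to H$ is generalized hybrid and that* (D1)–(D4) *hold. If $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$, then every sequence generated by* (1.2) *converges strongly to $z_0$.*

The related theorems in [9–11] also average the mapping, or assume that it is strongly quasi-nonexpansive. The recent paper [12] finds sharp rates at which resolvent and relaxation parameters may vanish in similar schemes. That concerns short steps. We know of no earlier convergence theorem for (1.2) with long steps, that is, with $\beta_n<0$.

**Remark** Nonexpansive mappings leave almost no room for such steps. Take $S=-I$, $R_n=V=I$ and $g=0$. Then $\|x_{n+1}\|=|1-2\beta_n-\alpha_n+\alpha_n\beta_n|\,\|x_n\|$, so $\beta_n=-c\alpha_n$ gives divergence for every $c>\frac12$. An argument that uses only quasi-nonexpansiveness and demiclosedness cannot pass this scale.

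In this paper, we show that $\kappa>0$ changes the scale, and we find the new one. We assume that $\beta_n\in\mathbb R$ and
$$\alpha_n\in(0,1),\qquad n^p\alpha_n\to a\in(0,\infty),\qquad 0<p\le1,\qquad\beta_n\to0.\tag{1.3}$$
For $b>0$ and $\theta\ge0$, define
$$h(b)=\begin{cases}\sqrt b,&p<1,\\ \Gamma(b+\frac12)/\Gamma(b),&p=1,\end{cases}\qquad\kappa_\theta=\frac{\kappa}{1+\kappa\theta},\qquad c(\theta)=\frac12\sqrt{\kappa_\theta}\,h(2\eta a),\tag{1.4}$$
and put $\theta_\lambda=2+\lambda/(2\alpha-\lambda)$. Theorems 5 and 6 give the following results for mappings satisfying (1.1) with $\kappa>0$.

| Setting | $x_n\to z_0$ holds if | Shown to be best possible |
|---|---|---|
| $\lambda_n,r_n$ as in (D3) | $\liminf n^{3p/4}\beta_n\ge0$ | the exponent |
| $\lambda_n=\lambda$, $r_n=r$ | $\liminf n^{p/2}\beta_n>-c(\theta_\lambda)$ | the exponent, and the constant if $p<1$ |
| $C=H$, $A=B=W=0$ | $\liminf n^{p/2}\beta_n>-c(0)$ | the exponent and the constant |

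The convergence proof applies (1.1) to all pairs of iterates in a long block. For the examples we prescribe an orbit and then extend the operators from it. This device is familiar from the study of tight bounds for nonexpansive mappings and splitting methods [13, 14]. Our orbits are rescaled translates of a single function.

## 2 Preliminaries

We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, and we put $\iota=1$ if $p=1$ and $\iota=0$ if $p<1$. For $x,y\in H$ and $\beta\in\mathbb R$,
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\tag{2.1}$$
$$\|\beta x+(1-\beta)y\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|x-y\|^2.\tag{2.2}$$
We say that a mapping $R$ has *index* $\theta>0$ if
$$\|Rx-Ry\|^2+\theta^{-1}\|(I-R)x-(I-R)y\|^2\le\|x-y\|^2\tag{2.3}$$
on its domain. Equivalently, $R=(I+\theta U)/(1+\theta)$ with $U$ nonexpansive. By Kirszbraun's theorem, $R$ extends to $H$ with the same index. By Minty's theorem, for each $r>0$ the mappings of index $1$ on $H$ are exactly the resolvents $(I+rW)^{-1}$ of maximal monotone operators; see [15]. For $0<\lambda<2\alpha$, the mapping $I-\lambda A$ has index $\lambda/(2\alpha-\lambda)$ if and only if $A$ is $\alpha$-inverse strongly monotone.

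**Lemma 2** ([16]) *A composition of mappings of indices $\theta$ and $\theta'$ has index $\theta+\theta'$. In particular, $J_\lambda(I-\lambda A)T_r$ has index $\theta_\lambda$.*

This follows from $\|u+u'\|^2\le(\theta+\theta')(\|u\|^2/\theta+\|u'\|^2/\theta')$. The next lemma is implicit in [8].

**Lemma 3** *Assume* (1.1), (D1), (D3) *and* (D4)*, and put $w_n=R_nx_n$. If $x_n\rightharpoonup q$, $x_n-w_n\to0$ and $w_n-Sw_n\to0$ along a subsequence, then $q\in\Omega$.*

*Proof* We work along the subsequence. Take $z\in\Omega$ and put $u_n=T_{r_n}x_n$. From
$$\|w_n-z\|^2\le\|x_n-z\|^2-\|x_n-u_n\|^2-\lambda_n(2\alpha-\lambda_n)\|Au_n-Az\|^2$$
we get $x_n-u_n\to0$ and $Au_n\to Az$. Hence $q\in C$. Since $\alpha\|Au_n-Aq\|^2\le\langle Au_n-Aq,u_n-q\rangle\to0$, we have $Aq=Az$.

Passing to the limit in $(x_n-u_n)/r_n\in Wu_n$ and $(u_n-w_n)/\lambda_n-Au_n\in Bw_n$ gives $0\in Wq$ and $-Aq\in Bq$. Finally, (1.1) gives $\|Sw_n-Sq\|^2\le\|w_n-q\|^2+o(1)$, while the left side equals $\|w_n-q\|^2+\|q-Sq\|^2+o(1)$. Thus $Sq=q$. □

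We also need an extension lemma. Its proof adapts the minimax proof of Kirszbraun's theorem; see Minty [17].

**Lemma 4** *Let $\kappa\ge0$ and $\emptyset\ne D\subset H$. Every $S:D\to H$ satisfying* (1.1) *on $D$ extends to a mapping satisfying* (1.1) *on $H$.*

*Proof* By Zorn's lemma it suffices to add one point to $D$. After a translation, this point is $0$. We need $z\in H$ such that
$$\phi_x(z):=\|z-Sx\|^2-\|x\|^2+2\kappa\langle z,x-Sx\rangle\le0,\quad\forall x\in D.$$
The functions $\phi_x$ are continuous, convex and coercive. By weak compactness and the minimax theorem, it is enough to show that every finite convex combination $\sum\mu_l\phi_{x_l}$ takes a nonpositive value.

Put $\bar x=\sum\mu_lx_l$, $\bar y=\sum\mu_lSx_l$ and $\bar d=\bar x-\bar y$. Averaging (1.1) over pairs gives
$$\sum\mu_l\|Sx_l-\bar y\|^2\le\sum\mu_l\|x_l-\bar x\|^2+\kappa\|\bar d\|^2.$$
Hence $\sum\mu_l\phi_{x_l}(z)\le\|z-\bar y\|^2-\|\bar x\|^2+\kappa\|\bar d\|^2+2\kappa\langle z,\bar d\rangle$. At $z=-\bar d$ the right side is $-\kappa\|\bar d\|^2\le0$. □

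## 3 A strong convergence theorem

**Theorem 5** *Let $S:C\to H$ satisfy* (1.1) *with $\kappa>0$, and assume* (D1)–(D4) *and* (1.3)*. Every sequence generated by* (1.2) *converges strongly to $z_0$ in each of the following cases:*

(i) *$R_n=R$ is independent of $n$, $R$ has index $\theta$, and $\liminf n^{p/2}\beta_n>-c(\theta)$;*

(ii) *$\liminf n^{3p/4}\beta_n\ge0$.*

For constant parameters one may take $\theta=\theta_\lambda$ in (i). The identity has every positive index, so for $R=I$ the constant $c(0)$ is admissible.

*Proof* After translating the data we may assume $z_0=0$. In case (ii), let $\theta$ be a common index of the $R_n$, which exists by Lemma 2. Put $G=V-\gamma g$, $\rho_n=1-\beta_n$, and
$$w_n=R_nx_n,\qquad f_n=VSw_n-\gamma g(x_n),\qquad y_n=Sw_n-\alpha_nf_n,$$
$$v_n=x_n-y_n,\qquad e_n=x_n-w_n,\qquad d_n=v_n-e_n.$$
Then $G$ is $\eta$-strongly monotone, $x_{n+1}=x_n-\rho_nv_n$, and
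$$\|Sw_n\|^2\le\|w_n\|^2\le\|x_n\|^2-\|e_n\|^2/\theta.\tag{3.1}$$

*Step 1: Blocks.* Fix $T>0$. For a large integer $N$, put
$$\varepsilon=N^{-p/2},\qquad N'=N+\lceil T\varepsilon^{-2}\rceil,\qquad\tau_n=\varepsilon^2(n-N).$$
Indices lie in $[N,N']$, unmarked sums run over $N\le n<N'$, and $\Delta\phi_n=\phi_{n+1}-\phi_n$. The symbols $O$ and $o$ refer to $N\to\infty$ and are uniform in the indices. They may depend on the data, on $T$, and on the number $\ell$ introduced below. We have $\frac12\le\rho_n\le2$ and
$$\alpha_n=\varepsilon^2\Big(\frac a{1+\iota\tau_n}+o(1)\Big).\tag{3.2}$$
Put
$$X=\max_{N\le n\le N'}\|x_n\|,\qquad M=1+X^2,\qquad E=\sum\alpha_n\langle-G0,x_n\rangle^+=O(\sqrt M).$$
All the vectors defined above are $O(\sqrt M)$. Moreover, $f_n=Gx_n+O(\|v_n\|+\varepsilon^2\sqrt M)$ and $w_n-Sw_n=d_n+O(\varepsilon^2\sqrt M)$. With a sufficiently large constant $C_1$, define
$$\psi_n=2\alpha_n\langle-G0,x_n\rangle^++C_1\varepsilon^2\big\{\sqrt M(\|v_n\|+\|e_n\|)+\varepsilon^2M\big\},$$
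$$s_n=(1-2\eta\alpha_n)\|x_n\|^2-\|y_n\|^2-\|e_n\|^2/\theta+\psi_n.$$
By (2.1), $\|y_n\|^2\le\|Sw_n\|^2-2\alpha_n\langle f_n,y_n\rangle$. So (3.1) and strong monotonicity give $s_n\ge0$. Applying (2.1) to $y_n-y_j$ in the same way, and using (1.1), we get
$$\|y_n-y_j\|^2\le\|w_n-w_j\|^2+2\kappa\langle d_n,d_j\rangle-2\eta\alpha_n\|x_n-x_j\|^2+\psi_n+\psi_j+O(|\alpha_n-\alpha_j|M).\tag{3.3}$$

Let $\sigma=1$ in case (i) and $\sigma=\frac32$ in case (ii), and put
$$Q_0=M+\sum\big(s_n+\|e_n\|^2+|\beta_n|\|v_n\|^2\big),\qquad Q=Q_0+\varepsilon^\sigma\sum\|v_n\|^2.$$
The Cauchy–Schwarz inequality gives $\sum\psi_n\le2E+O(\varepsilon^{1/4}Q)$. We write $\lesssim$ for an inequality that holds up to $O(E)+o(Q)$, and $\approx$ for an equality up to $o(Q)$. Our aim is to find $\delta,C_0>0$, *independent of $T$*, such that
$$Q=O(M),\qquad(1+\tau_n)^\delta\|x_n\|^2\lesssim C_0\|x_N\|^2\quad(N\le n\le N').\tag{3.4}$$

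For $\ell\ge0$ and $N\le m\le N'$, define
$$P^\ell(\tau)=\exp\int_0^\tau\Big(\frac{2\eta a}{1+\iota s}-\ell\Big)ds,\qquad P_n=P^\ell(\tau_n),\qquad[\phi]=\sum_{N\le n<m}\rho_nP_n\phi_n.$$
We mostly omit the index $n$ inside the brackets. Summation by parts, (3.2) and $\rho_n\to1$ give
$$\sum_{N\le n<m}P_n\Delta\phi_n=P_m\phi_m-\phi_N-[(2\eta\alpha_n-\ell\varepsilon^2)\phi]+o(\max|\phi_n|).\tag{3.5}$$
In particular, this sum is $O(\max|\phi_n|)$. Summation by parts also gives
$$\sum_{N\le n<m}P_n\Delta\phi_n\ge-O(\varepsilon^2)\sum\phi_n\quad\text{if }\phi_n\ge0\text{ for all }n\text{ and }\phi_N=0.\tag{3.6}$$
By (2.2), $\Delta\|x_n\|^2=-\rho_n(\|x_n\|^2-\|y_n\|^2+\beta_n\|v_n\|^2)$. Hence (3.5) yields
$$P_m\|x_m\|^2+\big[\ell\varepsilon^2\|x\|^2+\|e\|^2/\theta+s+\beta_n\|v\|^2\big]\lesssim\|x_N\|^2.\tag{3.7}$$

*Step 2: Moving averages.* Let $\omega=\omega(N)\to0$ with $\varepsilon=O(\omega)$. For a scalar or vector sequence $\{u_n\}$, define
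$$\bar u_N=0,\qquad\bar u_{n+1}=\bar u_n+\rho_n\omega(u_n-\bar u_n).$$
Thus $\bar u_n=\sum_{N\le j<n}\mu_{nj}u_j$, where $0\le\mu_{nj}\le2\omega(1-\omega/2)^{n-j-1}$ and $\sum_j\mu_{nj}\le1$. Consequently,
$$\sum_j\mu_{nj}(n-j)=O(1/\omega),\qquad\max_n\|\bar u_n\|^2\le2\omega\sum\|u_n\|^2,\qquad\sum\|\bar u_n\|^l\le4\sum\|u_n\|^l\quad(l=1,2).\tag{3.8}$$
Put $\pi_n=\prod_{N\le j<n}(1-\rho_j\omega)$, so that $\sum\rho_n\omega\pi_n\le1$. By induction,
$$\bar v_n=\omega(\bar x_n-x_n+\pi_nx_N)=O(\omega\sqrt M).\tag{3.9}$$
It follows that $\bar x_{n+1}=\bar x_n-\rho_n\bar v_n+\rho_n\omega\pi_nx_N$. Expanding inner products, we obtain
$$\rho_n\big(\langle y_n,\bar y_n\rangle-\langle x_n,\bar x_n\rangle\big)=\Delta\langle x_n,\bar x_n\rangle-\rho_n\omega\pi_n\langle x_{n+1},x_N\rangle+\rho_n\beta_n\langle v_n,\bar v_n\rangle,\tag{3.10}$$
$$2\rho_n\big(\langle u_n,\bar u_n\rangle-\|\bar u_n\|^2\big)=\omega^{-1}\Delta\|\bar u_n\|^2-\omega\rho_n^2\|u_n-\bar u_n\|^2.\tag{3.11}$$

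In case (i) we have $\|w_n-w_j\|^2\le\|x_n-x_j\|^2-\|e_n-e_j\|^2/\theta$. In case (ii) the same inequality holds with the additional term $O(\sqrt M(\|e_n\|+\|e_j\|))$, since $w_n=x_n-e_n$. Insert this in (3.3), expand the squares, multiply by $\mu_{nj}$ and sum over $j$. By (3.2), (3.8) and $s_n\ge0$,
$$\begin{aligned}0\le{}&s_n+\bar s_n+2\langle y_n,\bar y_n\rangle-2(1-2\eta\alpha_n)\langle x_n,\bar x_n\rangle\\&+\tfrac2\theta\langle e_n,\bar e_n\rangle+2\kappa\langle d_n,\bar d_n\rangle+o(\varepsilon^2M)+\Theta_n.\end{aligned}\tag{3.12}$$
Here $\Theta_n=0$ in case (i), and $\sum|\Theta_n|=O(\sqrt M\sum\|e_n\|)=O(Q_0/\varepsilon)$ in case (ii).

*Step 3: Proof of* (3.4) *in case* (ii). Take $\omega=\sqrt\varepsilon$. Multiply (3.12) by $\rho_n$ and sum, using (3.8)–(3.10) and $\sum|\beta_n|\|v_n\|=O(\sqrt{Q_0}/\varepsilon)$. Since $\kappa>0$, this gives
$$-\sum\rho_n\langle d_n,\bar d_n\rangle\le O(Q_0/\varepsilon).$$
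As $\bar d_n=\bar v_n-\bar e_n$, (3.8) and (3.9) show that $\sum\|\bar d_n\|^2=O(Q_0/\varepsilon)$ and $\|\bar d_{N'}\|^2=O(\omega Q_0)$. Summing (3.11) for $u=d$ therefore gives $\omega\sum\|d_n-\bar d_n\|^2=O(Q_0/\varepsilon)$. Hence $\sum\|v_n\|^2=O(\varepsilon^{-3/2}Q_0)$, that is, $Q=O(Q_0)$.

By hypothesis $\beta_n^-=o(\varepsilon^{3/2})$, so $\sum\beta_n^-\|v_n\|^2=o(Q)$. We may therefore replace $\beta_n$ by $|\beta_n|$ in (3.7). Take $\ell=0$. The choice $m=N'$ gives $Q_0=O(M)+o(Q)$, and so $Q=O(M)$. Since $P^0(\tau)\ge(1+\tau)^{2\eta a}$, (3.7) for general $m$ gives the rest of (3.4).

*Step 4: A residual estimate in case* (i). Fix $\ell>0$ and define $\omega$ by $\kappa_\theta\omega^2=\ell\varepsilon^2$. We apply $[\,\cdot\,]$ to (3.12) and treat the terms in turn. The error terms are controlled by (3.8), (3.9) and
$$\sum\|v_n\|=O(\varepsilon^{-3/2}\sqrt Q),\qquad\sum|\beta_n|\|v_n\|=o(\varepsilon^{-1}\sqrt Q),\qquad\sum\pi_n=O(\varepsilon^{-1}).$$

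First, (3.6) for $\phi=\bar s/\omega$ gives $[\bar s]\lesssim[s]$. Next, put $Y_m=P_m\|x_m\|\|\bar x_m\|+X\|x_N\|$. Since $\sum\omega\pi_n|P_n-1|=O(\varepsilon)$, (3.10) and (3.5) give
$$\big[\langle y,\bar y\rangle-(1-2\eta\alpha_n)\langle x,\bar x\rangle\big]\lesssim Y_m+\kappa_\theta\omega^2[\langle x,\bar x\rangle].$$

For the term containing $d=v-e$, we use (3.11) with $u=v$, then (3.9), and then (3.11) with $u=x$. This gives
$$[\langle v,\bar v\rangle]+\tfrac\omega2[\|v\|^2]\approx[\|\bar v\|^2]\approx\omega^2[\|x-\bar x\|^2]\approx\omega^2[\|x\|^2-\langle x,\bar x\rangle].$$
By (3.9) and $\sum\pi_n\|e_n\|=O(\sqrt{Q/\varepsilon})$, we have $[\langle e,\bar v\rangle]\approx\omega[\langle e,\bar x-x\rangle]$. Furthermore,
$$\Delta\langle x_n,\bar e_n\rangle=-\rho_n\langle v_n,\bar e_n\rangle+\rho_n\omega\langle x_n-\rho_nv_n,e_n-\bar e_n\rangle.$$
Both $\max|\langle x_n,\bar e_n\rangle|$ and $\omega\sum\|v_n\|\|e_n-\bar e_n\|$ are $O(\sqrt\varepsilon\,Q)$. Thus $[\langle v,\bar e\rangle]\approx\omega[\langle x,e-\bar e\rangle]$, and altogether
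$$[\langle d,\bar d\rangle]\approx-\tfrac\omega2[\|v\|^2]+\omega^2[\|x\|^2-\langle x,\bar x\rangle]+\omega[\langle x,\bar e\rangle-\langle e,\bar x\rangle]+[\langle e,\bar e\rangle].$$

Put $q_n=e_n-\kappa_\theta\theta\omega x_n$. We have $\kappa+1/\theta=\kappa/(\kappa_\theta\theta)$ and $\kappa-\kappa_\theta=\kappa\kappa_\theta\theta$. The preceding estimates therefore combine to
$$\tfrac12\kappa\omega[\|v\|^2]\lesssim[s]+Y_m+\kappa\omega^2[\|x\|^2]+\frac\kappa{\kappa_\theta\theta}[\langle2e-q,\bar q\rangle].\tag{3.13}$$
Since $\sum\|q_n\|^2=O(Q)$, (3.11) and (3.6) give $[\|\bar q\|^2-\langle q,\bar q\rangle]\lesssim0$. Hence
$$[\langle2e-q,\bar q\rangle]\le[\|e\|^2+\|\bar q\|^2-\langle q,\bar q\rangle]\lesssim[\|e\|^2].$$
Multiply (3.13) by $\kappa_\theta/\kappa\le1$ and add (3.7). Since $[s]\ge0$ and $Y_m\ge0$, we obtain
$$\Big[\big(\tfrac12\varepsilon\sqrt{\kappa_\theta\ell}+\beta_n\big)\|v\|^2\Big]\lesssim2X\|x_N\|+P_m\|x_m\|\big(\|\bar x_m\|-\|x_m\|\big).\tag{3.14}$$

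*Step 5: Proof of* (3.4) *in case* (i). Choose $0<c<c(\theta)$ such that $\beta_n\ge-cn^{-p/2}$ for large $n$. On the block,
$$\beta_n^-\le c\varepsilon(1+\iota\tau_n)^{-1/2}.$$
First take $m=N'$ and $\frac12\sqrt{\kappa_\theta\ell}=2c+1$. Then (3.14) gives $\sum(\varepsilon+|\beta_n|)\|v_n\|^2=O(M)+o(Q)$, and (3.7) bounds the remaining terms of $Q$ in the same way. Hence $Q=O(M)$.

Now choose $b,\delta>0$ with $b+\delta\le2\eta a$ and $\frac12\sqrt{\kappa_\theta}\,h(b)>(1+\delta)c$. Let $\nu$ be the unit mass at $b$ if $p<1$, and let $d\nu=\ell^{b-1}e^{-\ell}d\ell/\Gamma(b)$ if $p=1$. Direct integration gives
$$\int P^\ell(\tau)\,d\nu\ge(1+\tau)^\delta,\qquad\int\sqrt\ell\,P^\ell(\tau)\,d\nu=\frac{h(b)}{\sqrt{1+\iota\tau}}\int P^\ell(\tau)\,d\nu.$$
By truncation and Riemann sums, we can replace $\nu$ by a finitely supported probability measure on $(0,\infty)$ such that, for $0\le\tau\le T+1$,
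$$\Pi(\tau):=\int P^\ell(\tau)\,d\nu\ge\tfrac12(1+\tau)^\delta,\qquad\int\tfrac12\sqrt{\kappa_\theta\ell}\,P^\ell(\tau)\,d\nu\ge\frac{(1+\delta)c\,\Pi(\tau)}{\sqrt{1+\iota\tau}}.$$

Let $Y=\max_n\Pi(\tau_n)\|x_n\|^2$, and let $m$ attain the maximum. Then $X^2\le2Y$, and $\|x_j\|\le(1+O(\varepsilon^2(m-j)))\|x_m\|$ for $j\le m$. By (3.8), $\|\bar x_m\|\le(1+O(\varepsilon))\|x_m\|$ for each of the finitely many $\ell$. So the last term of (3.14) is at most $o(M)$.

Put $\Sigma=\sum_{N\le n<m}\rho_n\Pi(\tau_n)\beta_n^-\|v_n\|^2$. Integrating (3.14) and (3.7) against $\nu$ gives
$$\delta\Sigma\lesssim2\sqrt{2Y}\,\|x_N\|,\qquad Y\lesssim\|x_N\|^2+\Sigma.$$
Therefore $Y\lesssim(2+8\delta^{-2})\|x_N\|^2$, which proves (3.4).

*Step 6: Conclusion.* Fix $T$ with $(1+T)^\delta\ge4C_0$. By (3.4),
$$X^2\le C_0\|x_N\|^2+O(E)+o(M),\qquad\|x_{N'}\|^2\le\tfrac14\|x_N\|^2+O(E)+o(M).\tag{3.15}$$
Since $E=O(\sqrt M)$, the first inequality gives $M\le2C_0\|x_N\|^2+O(1)$. The second then gives $\|x_{N'}\|^2\le\frac12\|x_N\|^2+O(1)$. Applying these bounds to consecutive blocks shows that $\{x_n\}$ is bounded. Hence $Q=O(1)$.

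For each $\delta'>0$ there is $C'$ such that
$$\langle-G0,x_n\rangle\le\delta'+C'(\|e_n\|^2+\|v_n\|^2)\quad\text{for all large }n.$$
Otherwise, Lemma 3 would produce $q\in\Omega$ with $\langle G0,q\rangle\le-\delta'$, contrary to the definition of $z_0$. Since $\varepsilon^2\sum(\|e_n\|^2+\|v_n\|^2)=O(\sqrt\varepsilon)$, it follows that $E\to0$. Now (3.15), applied to consecutive blocks, gives $x_n\to0$. □

## 4 Sharpness of the thresholds

**Theorem 6** *Let $\kappa>0$, let $\overline\gamma,\gamma,k$ be as in* (D2)*, and assume* (1.3)*. Take $C=H=L^2(\mathbb R)$, $V=\overline\gamma I$ and $g=kI$. In each of the following cases there are operators $S,A,B,W$ satisfying* (1.1), (D1) *and $0\in\Omega$, an integer $N$ and a point $x_N$ such that the sequence generated by* (1.2) *for $n\ge N$ satisfies $\|x_n\|\to\infty$.*

(a) *$\limsup n^{p/2}\beta_n<-c(0)$. Here $A=B=W=0$.*

(b) *$p<1$, the numbers $\alpha>0$, $r_n=r>0$ and $\lambda_n=\lambda\in(0,2\alpha)$ are prescribed, and $\limsup n^{p/2}\beta_n<-c(\theta_\lambda)$.*

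(c) *$\limsup n^{3p/4}\beta_n<-\frac52\eta a-\frac38\big((2+\kappa)^2+5\big)$. Here $A=B=0$, and the numbers $r_n\ge1$ are chosen together with the operators.*

A shift of the index changes neither (1.3) nor these limits. Thus Theorem 6 proves the sharpness claims in the table of Section 1.

*Proof* We first give a construction common to the three cases. For our $V$ and $g$, the iteration reads
$$x_{n+1}=\chi_n\{x_n-\varrho_n(x_n-SR_nx_n)\},$$
where $\chi_n=1-(1-\beta_n)\eta\alpha_n$ and $\varrho_n=(1-\beta_n)(1-\overline\gamma\alpha_n)/\chi_n=1-\beta_n+O(n^{-p})$. Only large indices will be used.

Let $\sigma=p/2$ in cases (a) and (b), and $\sigma=p/4$ in case (c). For a number $b>2\eta a$ to be chosen, put
$$\omega_n=n^{-\sigma},\qquad t_{n+1}=t_n+\varrho_n\omega_n,\qquad\Lambda_n=(1+bn^{-p})^{1/2},\qquad L_{n+1}=\chi_n\Lambda_nL_n,$$
starting from $t=0$ and $L=1$ at a fixed large index. Since $\chi_n\Lambda_n=1+(b/2-\eta a+o(1))n^{-p}$, the sequence $L_n$ increases strictly to infinity.

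Let $U_t\xi=\xi(\cdot-t)$. In each case we shall choose finitely many functions $\xi,\zeta_1,\zeta_2,\ldots\in H$ and put
$$\hat x_n=U_{t_n}\xi,\qquad\hat e_n=U_{t_n}\sum_{l\ge1}\omega_n^l\zeta_l,\qquad\hat v_n=\frac{\hat x_n-\Lambda_n\hat x_{n+1}}{\varrho_n},$$
$$\hat w_n=\hat x_n-\hat e_n,\qquad\hat y_n=\hat x_n-\hat v_n.$$
The same letters without hats denote these vectors multiplied by $L_n$. If $R_nx_n=w_n$ and $Sw_n=y_n$ for $n\ge N$, then $\{x_n\}$ satisfies (1.2) and $\|x_n\|=L_n\|\xi\|\to\infty$. It remains to construct such operators.

For any two of the chosen functions $\xi',\xi''$, the function $t\mapsto\langle U_t\xi',\xi''\rangle$ will be of class $C^3$ on $[0,\infty)$, with one-sided derivatives at $0$. Together with these derivatives it will be $O(\Psi(t))$, where $\Psi(t)=(1+t)e^{-c_0t}$ for some $c_0>0$. We write $K(t)=\langle U_t\xi,\xi\rangle$, and we shall have $K'(0)<0$. Then $\|\hat v_n\|^2=(2|K'(0)|+o(1))\omega_n$. Applying (2.2) to $\Lambda_n\hat x_{n+1}=(1-\varrho_n)\hat x_n+\varrho_n\hat y_n$ gives
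$$\|\hat x_n\|^2-\|\hat y_n\|^2=(2|K'(0)|+o(1))(\varrho_n-1)\omega_n-(bK(0)+o(1))n^{-p}.\tag{4.1}$$

For $n>j$ write $t=t_n-t_j$ and $\omega=\omega_j$. Call the pair *near* if $t\le4c_0^{-1}\log j$, and *far* otherwise. The following estimates hold as $j\to\infty$, uniformly in $n$. Since $L_n/L_j\le e^{O(\omega t)}$,
$$L_nL_j\Psi(t)=O(L_j^2j^{-2})\quad\text{for far pairs}.\tag{4.2}$$
Also $\omega_l-\omega_{l+1}=(\sigma+o(1))(t_{l+1}-t_l)/l$. So near pairs satisfy
$$n/j\to1,\qquad L_n/L_j\to1,\qquad\omega_j-\omega_n=(\sigma+o(1))\,t/j.\tag{4.3}$$
For near pairs, Taylor's formula gives
$$\begin{aligned}-\langle\hat v_n,\hat x_j\rangle&=\omega_nK'(t)+\tfrac12\omega^2K''(t)+\tfrac12bj^{-p}K(t)+o(\omega^2\Psi(t)),\\-\langle\hat x_n,\hat v_j\rangle&=-\omega_jK'(t)+\tfrac12\omega^2K''(t)+\tfrac12bj^{-p}K(t)+o(\omega^2\Psi(t)),\\\langle\hat v_n,\hat v_j\rangle&=-\omega^2K''(t)+o(\omega^2\Psi(t)).\end{aligned}\tag{4.4}$$
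This includes $n=j+1$, because every argument of $K$ that occurs is at least $t_n-t_{j+1}\ge0$. Adding the three lines, we get
$$\langle\hat y_n,\hat y_j\rangle-\langle\hat x_n,\hat x_j\rangle=bj^{-p}K(t)-(\sigma+o(1))\frac tjK'(t)+o(\omega^2\Psi(t)).\tag{4.5}$$

Define
$$D_n=\|\hat w_n\|^2-\|\hat y_n\|^2,\qquad I_{nj}=\langle\hat y_n,\hat y_j\rangle-\langle\hat w_n,\hat w_j\rangle+\kappa\langle\hat v_n-\hat e_n,\hat v_j-\hat e_j\rangle.$$
For the assignment $S0=0$, $Sw_n=y_n$, inequality (1.1) amounts to
$$D_n\ge0,\qquad L_n^2D_n+L_j^2D_j+2L_nL_jI_{nj}\ge0.$$
We always have $I_{nj}=O(\Psi(t))$. By (4.2) and (4.3), these inequalities hold for all $n>j\ge N$, with $N$ large, provided that
$$\liminf n^pD_n>0,\qquad I_{nj}\ge-o(j^{-p})\quad\text{for near pairs}.\tag{4.6}$$
Note that $D_n>0$ forces $w_n\ne0$. If the $w_n$ are also distinct, Lemma 4 extends $S$ to $H$. Thus in each case we must verify (4.6), check that the $w_n$ are distinct, and arrange $R_nx_n=w_n$.

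*Case* (a). Take $\hat e_n=0$. Then $w_n=x_n$, and these points have distinct norms. Choose $c$ and $b>2\eta a$ such that $\varrho_n-1\ge c\omega_n$ for large $n$ and $c>\frac12\sqrt\kappa\,h(b)$. For $t\ge0$, let
$$K(t)=e^{-t\sqrt{b/\kappa}}\quad(p<1),\qquad K(t)=\int_0^\infty s^{2b}e^{-(s+t)^2/(4\kappa)}\,ds\quad(p=1).$$
In both cases,
$$K>0,\qquad K'<0,\qquad\kappa K''=bK-\tfrac\iota2tK',\qquad\frac{|K'(0)|}{K(0)}=\frac b{\sqrt\kappa\,h(b)}.\tag{4.7}$$
To see this for $p=1$, let $F_l$ be the same integral with $s^l$ in place of $s^{2b}$, and use
$$2\kappa F_l'=-F_{l+1}-tF_l,\qquad F_{l+1}'=-(l+1)F_l,\qquad F_l(0)=\tfrac12(4\kappa)^{(l+1)/2}\,\Gamma\big(\tfrac{l+1}2\big).$$

The function $K$ is convex and decreasing, and it decays at least exponentially together with its derivatives. By Pólya's criterion [18, Chapter XV], a continuous even function that is convex on $[0,\infty)$ and tends to zero is positive definite. So $K(|t|)$ has a nonnegative, even, integrable Fourier transform. The square root of this transform yields a real $\xi\in H$ with $\langle U_t\xi,\xi\rangle=K(|t|)$.

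By (4.4), (4.5) and (4.7), near pairs satisfy
$$I_{nj}=\omega^2\big(bK-\tfrac\iota2tK'-\kappa K''\big)+o(\omega^2)=o(j^{-p}).$$
By (4.1) and (4.7), $\liminf n^pD_n\ge2c|K'(0)|-bK(0)>0$. This proves (4.6).

*Case* (b). Put $\theta_1=\theta_3=1$, $\theta_2=\lambda/(2\alpha-\lambda)$ and $\theta=\theta_1+\theta_2+\theta_3$. Choose $c$ and $b>2\eta a$ such that $\varrho_n-1\ge c\omega_n$ for large $n$ and $c>\frac12\sqrt{\kappa_\theta b}$. For $0<\delta<1$ and $\nu\in\mathbb R$, put
$$z(\nu)=\frac{b\nu}{\nu^2+\delta^2},\qquad\varphi(\nu)=\frac1{b+\theta(z^2+\delta)+\kappa(\nu+\theta z)^2}.$$
The function $(b+\theta(z^2+\delta))\varphi$ is $O(\min\{1,\nu^{-2}\})$ uniformly in $\delta$. By dominated convergence,
$$\lim_{\delta\to0}\int(b+\theta(z^2+\delta))\varphi\,d\nu=\int\frac{b\,d\nu}{b(1+\kappa\theta)+\kappa\nu^2}=\frac\pi\kappa\sqrt{\kappa_\theta b}.$$
Fix $\delta$ so small that the integral on the left is less than $2\pi c/\kappa$.

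Use the unitary Fourier transform under which $U_t$ is multiplication by $e^{it\nu}$. Let $\xi$ have transform $\sqrt\varphi$, and let $Z$ be the operator with multiplier $iz(\nu)$. Then $\xi$ is real, and $Z$ is a bounded skew operator on the real space $H$. Define
$$G_n^{(l)}=I-\theta_l\omega_nZ-\tfrac12\theta_l\omega_n^2\big((1+\theta_l)Z^*Z+\delta I\big),\qquad\hat w_n=G_n^{(3)}G_n^{(2)}G_n^{(1)}\hat x_n.$$
For $t\ge0$, each $\langle U_tZ^l\xi,\xi\rangle$ is a decaying exponential polynomial, being the transform of an integrable rational function without real poles. So the standing requirements hold.

Since $\nu^2\varphi-1/\kappa$ is integrable, two distributional differentiations of $K(t)=\int e^{it\nu}\varphi\,d\nu$ give
$$K'(0)=-\frac\pi\kappa,\qquad-K''(t)=\int e^{it\nu}\Big(\nu^2\varphi-\frac1\kappa\Big)d\nu\quad(t>0).$$
In norm, we have
$$(G_n^{(l)})^*G_n^{(l)}=I-\theta_l\omega_n^2(Z^*Z+\delta I)+O(\omega_n^4),\qquad\hat e_n=\theta\omega_nZ\hat x_n+O(\omega_n^2).\tag{4.8}$$
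Hence (4.1) gives
$$\liminf n^pD_n\ge\frac{2\pi c}\kappa-\int(b+\theta(z^2+\delta))\varphi\,d\nu>0.$$

For near pairs, $t/j=o(\omega^2)$ because $p<1$. So (4.3) and (4.8) give
$$\langle\hat x_n,\hat x_j\rangle-\langle\hat w_n,\hat w_j\rangle=\theta\omega^2\int e^{it\nu}(z^2+\delta)\varphi\,d\nu+o(\omega^2).$$
By Taylor's formula, both $-\langle\hat v_n,Z\hat x_j\rangle$ and $-\langle Z\hat x_n,\hat v_j\rangle$ equal $\omega\int e^{it\nu}\nu z\varphi\,d\nu+o(\omega)$. With (4.4), (4.8) and $\hat v_n\to0$, this gives
$$\kappa\langle\hat v_n-\hat e_n,\hat v_j-\hat e_j\rangle=\omega^2\int e^{it\nu}\big(\kappa(\nu+\theta z)^2\varphi-1\big)d\nu+o(\omega^2).$$
Add the last two displays to (4.5). The integrands sum to zero by the definition of $\varphi$, so $I_{nj}=o(\omega^2)$. This proves (4.6).

We now construct $W$, $A$ and $B$. Put $u_n^{(0)}=x_n$ and $u_n^{(l)}=G_n^{(l)}u_n^{(l-1)}$, so that $u_n^{(3)}=w_n$. We claim that, for large $N$, the assignment
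$$0\mapsto0,\qquad u_n^{(l-1)}\mapsto u_n^{(l)}\quad(n\ge N)$$
has index $\theta_l$. Write $\mathcal Q(u,u')=\|u\|^2-\|u'\|^2-\|u-u'\|^2/\theta_l$. By the definition of $G_j^{(l)}$,
$$\mathcal Q(u,G_j^{(l)}u)=\big(\theta_l\delta\omega_j^2+O(\omega_j^4)\big)\|u\|^2.\tag{4.9}$$
This gives (2.3) for pairs containing $0$. It also gives (2.3) for far pairs: on expanding $\mathcal Q$, the two diagonal terms total at least a positive multiple of $L_j^2\omega_j^2$, and the cross terms are $O(L_j^2j^{-2})$ by (4.2).

For a near pair,
$$\|x_n-x_j\|^2\ge2L_nL_j(K(0)-K(t))\ge c_1L_j^2\min\{t,1\}$$
with $c_1>0$. Hence $L_jt/j=o(\omega^2)\|x_n-x_j\|$. By (4.3),
$$u_n^{(l)}-u_j^{(l)}=G_j^{(l)}\big(u_n^{(l-1)}-u_j^{(l-1)}\big)+O(L_jt/j).$$
Induction on $l$ shows that $\|u_n^{(l)}-u_j^{(l)}\|=(1+o(1))\|x_n-x_j\|$. The error term is therefore $o(\omega^2)\|u_n^{(l-1)}-u_j^{(l-1)}\|$, and (4.9) again gives (2.3). This proves the claim. It also shows that $w_n\ne w_j$ for near pairs; for far pairs this follows from (4.2).

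Extend the three assignments to $H$ as in Section 2. They have the forms $T_r$, $I-\lambda A$ and $J_\lambda$, where (D1) holds, $0\in W0$, $A0=0$ and $0\in B0$. Thus $R_nx_n=w_n$.

*Case* (c). Now $n^{-p}=\omega_n^4$. Take
$$\xi(s)=(1+s)e^{-s}\mathbf 1_{s>0},\qquad\zeta(s)=(2+\kappa)e^{2s}\mathbf 1_{s<0}+(2-3s)e^{-s}\mathbf 1_{s>0},$$
$$\hat e_n=U_{t_n}\big(\omega_n^2\zeta+\omega_n^4\|\zeta\|^2\xi\big).$$
Integration gives $\|\zeta\|^2=\frac14((2+\kappa)^2+5)$ and, for $t\ge0$,
$$K(t)=\tfrac14(5+3t)e^{-t},\qquad\langle U_t\zeta,\xi\rangle=\big(\kappa+\tfrac94\big)te^{-t},\qquad\langle U_t\xi,\zeta\rangle=-\tfrac94te^{-t}.$$
The function $\langle U_t\zeta,\zeta\rangle$ is a linear combination of $e^{-t}$, $te^{-t}$ and $e^{-2t}$. So we can take $\Psi(t)=(1+t)e^{-t}$.

Since $\zeta\perp\xi$ and $\|\xi\|^2=\frac54$,
$$\langle\hat e_n,\hat w_n\rangle=\big(\tfrac14\|\zeta\|^2+o(1)\big)\omega_n^4,\qquad\|\hat x_n\|^2-\|\hat w_n\|^2=\big(\tfrac32\|\zeta\|^2+o(1)\big)\omega_n^4.\tag{4.10}$$
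As $K'(0)=-\frac12$, (4.1) gives
$$\liminf n^pD_n\ge-\limsup n^{3p/4}\beta_n-\tfrac54b-\tfrac32\|\zeta\|^2.$$
This is positive if $b>2\eta a$ is close enough to $2\eta a$.

For near pairs, the right side of (4.5) is $o(\omega^2\Psi(t))$. So are $\langle\hat v_n,\hat e_j\rangle$, $\langle\hat e_n,\hat v_j\rangle$ and $\langle\hat e_n,\hat e_j\rangle$. Since $K''(t)=\frac14(3t-1)e^{-t}$, we obtain
$$\begin{aligned}I_{nj}&=\omega^2\big(\langle U_t\zeta,\xi\rangle+\langle U_t\xi,\zeta\rangle-\kappa K''(t)\big)+o(\omega^2\Psi(t))\\&=\big(\tfrac\kappa4+o(1)\big)\omega^2\Psi(t)>0.\end{aligned}$$
This proves (4.6).

For all $n>j$ with $j$ large we have $t\ge\omega/2$, and therefore
$$\langle\hat e_j,\hat w_n\rangle=\omega^2e^{-t}\big(-\tfrac94t+O(\omega^2)(1+t)\big)<0.$$
With (4.10), this gives $\langle e_j,w_j\rangle>0$ and $\langle e_j,w_j-w_n\rangle>0$. In particular, the $w_n$ are distinct. Choose $r_n\ge1$ inductively, so large that
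$$\langle e_j/r_j-e_n/r_n,\ w_j-w_n\rangle\ge0\quad(N\le j<n).$$
The set $\{(0,0)\}\cup\{(w_n,e_n/r_n):n\ge N\}$ is then monotone. Let $W$ be a maximal monotone extension. Since $x_n=w_n+e_n$, we have $T_{r_n}x_n=w_n$, as required. □

## 5 Applications

We first specialize to Halpern's iteration with harmonic weights.

**Theorem 7** *Let $\alpha_n\in(0,1)$, $n\alpha_n\to1$ and $\beta_n\to0$. For a nonspreading mapping $S:H\to H$ with $F(S)\ne\emptyset$ and $u\in H$, consider*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_nu+(1-\alpha_n)Sx_n\}.$$
*If $\liminf\sqrt n\,\beta_n>-3\sqrt\pi/8$, then $\{x_n\}$ converges strongly to the metric projection $P_{F(S)}u$. If $\limsup\sqrt n\,\beta_n<-3\sqrt\pi/8$, then for $H=L^2(\mathbb R)$ and $u=0$ there are such a mapping $S$, a starting index $N$ and a point $x_N$ for which $\|x_n\|\to\infty$.*

*Proof* Take $C=H$, $A=B=W=0$, $V=I$, $g\equiv u$, $k=0$ and $\gamma=1$. Then $\kappa=\eta=a=p=1$, and $c(0)=\Gamma(5/2)/(2\Gamma(2))=3\sqrt\pi/8$. Apply Theorem 5(i) and Theorem 6(a). □

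Next, let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. Suppose that $f$ is upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Let $EP(f)$ be the set of $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. The following result is an over-relaxed version of [8, Theorem 15].

**Theorem 8** *Let $S:C\to H$ satisfy* (1.1) *with $\kappa>0$, and let $\Omega=F(S)\cap EP(f)$ be nonempty. Assume* (D2) *and* (1.3)*, and let $r>0$. Generate $u_n\in C$ and $x_n\in H$ by*
$$f(u_n,y)+\tfrac1r\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,$$
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nV)Su_n\}.$$
*If $\liminf n^{p/2}\beta_n>-c(1)$, then $\{x_n\}$ converges strongly to the point $z_0=P_\Omega(I-V+\gamma g)z_0$.*

*Proof* By [19] (see [8, Lemma 14]), there is a maximal monotone operator $W$ with domain in $C$ such that $W^{-1}0=EP(f)$ and $u_n=T_rx_n$. Take $A=0$, and let $B$ be the normal cone operator of $C$. Then $R_n=T_r$ has index $1$, and Theorem 5(i) applies. □

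Taking $f=0$ and $\beta_n=0$ shows, in particular, that Halpern's iteration for a nonspreading self-mapping of $C$ with a fixed point needs no averaging for the weights (1.3).

**Remark** Three points are not settled here.

1. We do not decide convergence exactly at a threshold.
2. For $p=1$ and constant $\lambda_n,r_n$, we show only that the critical constant lies between $c(\theta_\lambda)$ and $c(0)$.
3. For varying parameters we determine only the exponent. The example uses the freedom in (D3) to take $r_n$ arbitrarily large.

## References

1. Kocourek, P, Takahashi, W, Yao, J-C: Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces. Taiwan. J. Math. **14**, 2497-2511 (2010)
2. Aoyama, K, Iemoto, S, Kohsaka, F, Takahashi, W: Fixed point and ergodic theorems for λ-hybrid mappings in Hilbert spaces. J. Nonlinear Convex Anal. **11**, 335-343 (2010)
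3. Kohsaka, F, Takahashi, W: Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces. Arch. Math. **91**, 166-177 (2008)
4. Takahashi, W: Fixed point theorems for new nonlinear mappings in a Hilbert space. J. Nonlinear Convex Anal. **11**, 79-88 (2010)
5. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
6. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
7. Kurokawa, Y, Takahashi, W: Weak and strong convergence theorems for nonspreading mappings in Hilbert spaces. Nonlinear Anal. **73**, 1562-1568 (2010)
8. Takahashi, W, Wong, N-C, Yao, J-C: Iterative common solutions for monotone inclusion problems, fixed point problems and equilibrium problems. Fixed Point Theory Appl. **2012**, 181 (2012)
9. Maingé, P-E: The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput. Math. Appl. **59**, 74-79 (2010)
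10. Cianciaruso, F, Marino, G, Rugiano, A, Scardamaglia, B: On strong convergence of Halpern's method using averaged type mappings. arXiv:1405.0856 (2014)
11. Aoyama, K: Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space. arXiv:1709.08901 (2017)
12. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
13. Bravo, M, Cominetti, R: Sharp convergence rates for averaged nonexpansive maps. Isr. J. Math. **227**, 163-188 (2018)
14. Ryu, EK, Taylor, AB, Bergeling, C, Giselsson, P: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251-2271 (2020)
15. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
16. Ogura, N, Yamada, I: Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. Numer. Funct. Anal. Optim. **23**, 113-137 (2002)
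17. Minty, GJ: On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions. Bull. Am. Math. Soc. **76**, 334-339 (1970)
18. Feller, W: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley, New York (1971)
19. Takahashi, S, Takahashi, W, Toyoda, M: Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces. J. Optim. Theory Appl. **147**, 27-41 (2010)
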